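\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Upar}{\mathbf{U}_{\mathrm{par}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The sharp threshold for small time controllability of a single-input quantum rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the bilinear Schr\"odinger equation on the circle with drift $|\Delta|^\alpha$, the single control potential $\cos\theta$, and no bound on the control. Boussa\"{\i}d, Caponigro and Chambrion proved that it is approximately controllable on odd functions in arbitrarily small time if $\alpha>5/2$. We prove that this holds if and only if $\alpha>1/2$. Above this threshold, and in particular for the planar rotor $\alpha=1$, every parity preserving unitary operator is a strong limit of propagators at any prescribed positive time. For $\alpha=1/2$, the minimal time for this last property lies between $\pi$ and $2\pi$. For general positive eigenvalues $\lambda_k$ whose local growth exponent is bounded and eventually monotone, small time controllability is equivalent to $\lambda_k/k\to+\infty$.
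\end{abstract}

\section{INTRODUCTION}

\subsection{Control of a quantum rotor}

Let $\Omega=\R/2\pi\mathbf Z$, $H=L^2(\Omega,\mathbf C)$ and $e_k=e^{\ii k\theta}/\sqrt{2\pi}$. Given real numbers $(\lambda_k)_{k\ge0}$, set $\lambda_{-k}=\lambda_k$ and let $\Lambda$ be the self-adjoint operator with $\Lambda e_k=\lambda_ke_k$. We study
\begin{equation}\label{EQ_main}
\ii\frac{\partial\psi}{\partial t}=\Lambda\psi+u(t)\cos\theta\,\psi .
\end{equation}
The control $u$ is real, piecewise constant and of arbitrary size, and $\Upsilon^u_t$ denotes the propagator. The main example is $\Lambda=|\Delta|^\alpha$, that is, $\lambda_0=0$ and $\lambda_k=k^{2\alpha}$ for $k\ge1$. For $\alpha=1$, it describes a polar molecule rotating in a plane under one linearly polarized field.

The spaces $H_e$ and $H_o$ of even and odd functions are invariant under (\ref{EQ_main}). Every propagator therefore lies in the group $\Upar(H)$ of unitary operators that preserve both spaces. The strongest form of approximate controllability in $H$ that one can hope for is the density of the propagators in $\Upar(H)$ for the strong topology.

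\subsection{Temporal diameter}

Let $\phi_k=\sin(k\theta)/\sqrt\pi$. As in \cite{BCC}, the \emph{temporal diameter} $\rho$ is the infimum of the times $T$ such that the states $\Upsilon^u_t\phi_1$, $t<T$, are dense in the unit sphere of $H_o$. We also set
$$
T_*=\inf\big\{T>0 \;\big|\; \{\Upsilon^u_T\}_u\mbox{ is strongly dense in }\Upar(H)\big\},
$$
so that $\rho\le T_*$. The main theorem of Boussa\"{\i}d, Caponigro and Chambrion \cite{BCC} states that, for $\Lambda=|\Delta|^\alpha$ with $\alpha>5/2$, any odd state can be steered close to any other in any positive time. In particular $\rho=0$. (Their drift has the opposite sign. Replacing $(\psi,u)$ by $(\bar\psi,-u)$ exchanges the two conventions.)

Small time controllability has since been established for several equations with more than one input. Duca and Nersesyan \cite{DN} obtained the fast control of phases on tori. Beauchard and Pozzoli proved small time approximate controllability on $\R^d$ with two inputs, one of them quadratic \cite{BP1}, and then on tori \cite{BP2}. On the circle, the latter result concerns $\alpha=1$ and uses both $\cos\theta$ and $\sin\theta$. Developments with several potentials include compact manifolds \cite{BDP2}, a KdV--Schr\"odinger drift \cite{BDP1}, and exact controllability of nonlinear equations \cite{Ner}. The saturation argument of \cite{DN} does not apply directly to (\ref{EQ_main}): from $\cos\theta$ alone it produces the phase $|\sin\theta|^{2\alpha}$ with one sign only, and the next iteration needs both signs.

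For a single input, controllability in large time follows from spectral conditions such as those of \cite{BCCS}, and obstructions in small time are known on $\R^d$ \cite{BCT}. Control times that vanish as the dimension grows have been obtained for finite dimensional truncations of the planar rotor \cite{Cha}, and for matrices with eigenvalues $k^a$, $a>3/2$, and a random control operator \cite{CM}. We know of no published improvement of the exponent $5/2$ for equation (\ref{EQ_main}) itself.

This paper answers the question: how fast must $\lambda_k$ grow for $\rho$ to vanish? Under a regularity assumption on the eigenvalues (Assumption \ref{ASS}), we prove that
$$
\rho=0\iff T_*=0\iff \lambda_k/k\to+\infty
$$
(Theorem \ref{TH_main}). For $|\Delta|^\alpha$, the condition is $\alpha>1/2$ (Corollary \ref{COR}).

\subsection{Content of the paper}

The proof compresses the states into an arbitrarily narrow well at $\theta=0$, in such a way that after rescaling they stay close to a fixed compact set. In the well, a limit system on the real line can be run for as long as we wish at almost no cost in time. A time reversed compression then brings the states to their targets.

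Section \ref{SEC_tools} collects some facts about unitary groups. Section \ref{SEC_line} proves that the limit system is controllable. Section \ref{SEC_main} states the theorem (Section \ref{SEC_model}) and proves the lower bounds (Section \ref{SEC_lower}) and the upper bounds (Sections \ref{SEC_spec} to \ref{SEC_proof}). The central estimate is in Section \ref{SEC_compress}.

Several ideas are borrowed. Trading space scales for time comes from \cite{BP1}, where dilations are provided by a quadratic potential. Conjugation by large phases comes from \cite{DN}, and time reversal is used as in \cite{BCC}. Section \ref{SEC_gather} is a version of the accumulative squeezing of Averbukh and Arvieu \cite{AA}. The averaging over waiting times in Section \ref{SEC_compress} is inspired by \cite{BKS}, with a virial estimate in place of a spectral gap.

\section{INFINITE DIMENSIONAL TOOLS}\label{SEC_tools}

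\subsection{Notations}

Scalar products are antilinear in the first variable, and functions are identified with multiplication operators. Limits of operators are strong limits unless stated otherwise. Unitary groups carry the strong topology, for which they are metrizable topological groups.

On $\Omega$ we write $D=-\ii\partial_\theta$ and $V=1-\cos\theta$, and we take $\theta\in(-\pi,\pi]$. On $L^2(\R)$ the variable is $x$, $p=-\ii\partial_x$, and $\Upar(L^2(\R))$ is the group of unitary operators that preserve even and odd functions.

For $T\ge0$, let $\mathcal P_T\subset\Upar(H)$ be the set of unitary operators of the form $\lim_n\Upsilon^{u_n}_{t_n}$ with $t_n\to T$.

\subsection{Basic facts}

We use three classical facts about self-adjoint operators.
\begin{enumerate}
\item[(F1)] If $X_n\varphi\to X\varphi$ for all $\varphi$ in a core of $X$, then $F(X_n)\to F(X)$ for every bounded continuous $F$ (\cite[Corollary VIII.1.6]{Kato} and \cite[Theorem VIII.20]{RS}).
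\item[(F2)] If $X+Y$ is essentially self-adjoint on the intersection of the domains, then $(e^{\ii tX/n}e^{\ii tY/n})^n\to e^{\ii t(X+Y)}$ \cite[Theorem VIII.31]{RS}.
\item[(F3)] If $X$ has a Hilbert basis of eigenvectors, then $e^{\ii t_nX}\to I$ for some $t_n\to+\infty$ (Dirichlet's approximation theorem).
\end{enumerate}

\begin{proposition}\label{PRO_basic}
\begin{enumerate}
\item $\mathcal P_T\mathcal P_{T'}\subset\mathcal P_{T+T'}$. If $U_n\in\mathcal P_{T_n}$ tends to a unitary operator $U$ and $T_n\to T$, then $U\in\mathcal P_T$.
\item $e^{\ii\kappa\cos\theta}\in\mathcal P_0$ for every $\kappa\in\R$.
\item If $U\in\mathcal P_T$, then $U^\top:\psi\mapsto\overline{U^*\bar\psi}$ belongs to $\mathcal P_T$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first item follows from concatenation and a diagonal argument. By (F1), $e^{-\ii(t\Lambda-\kappa\cos\theta)}\to e^{\ii\kappa\cos\theta}$ as $t\to0^+$, which gives the second. Since $\Lambda$ and $\cos\theta$ commute with complex conjugation, $(\Upsilon^u_t)^\top$ is the propagator of the control $u(t-\cdot)$. The third item follows by continuity.
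\end{proof}

\begin{proposition}\label{PRO_inverse}
Let $(X,Y)$ be $(|x|^s,p^2)$ with $s\ge1$, or $(-x^4,-p^4)$. If a closed semigroup of unitary operators on $L^2(\R)$ contains $e^{-\ii tX}$ and $e^{-\ii tY}$ for all $t\ge0$, then it contains them for all $t\in\R$.
\end{proposition}
\begin{proof}
The operators $X$, $Y$ and the anharmonic oscillator $X+Y$ are essentially self-adjoint on the Schwartz space, and $X+Y$ has compact resolvent. The semigroup contains $e^{-\ii t(X+Y)}$ for $t\ge0$ by (F2), hence for all $t$ by (F3). Now apply (F2) to $-X=Y-(X+Y)$ and to $-Y=X-(X+Y)$.
\end{proof}

\section{A LIMIT SYSTEM ON THE LINE}\label{SEC_line}

The next result is in the spirit of the formal universality argument of Lloyd and Braunstein \cite{LB}.

\begin{proposition}\label{PRO_line}
Let $\sigma\ge1$, $\sigma\ne2$. The closed group $\Gamma$ generated by $e^{\ii tp^2}$ and $e^{\ii t|x|^\sigma}$, $t\in\R$, is $\Upar(L^2(\R))$.
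\end{proposition}

The proof occupies the rest of this section. If $\sigma=1$, we first conjugate $\Gamma$ by the Fourier transform, which preserves parity. The generators are then $e^{\ii t|p|}$ and $e^{\ii tx^2}$.

Let $\mathfrak g$ be the set of bounded self-adjoint $X$ such that $e^{\ii tX}\in\Gamma$ for all $t\in\R$. By the product formulas for sums and commutators of bounded operators, $\mathfrak g$ is a real vector space stable under $(X,Y)\mapsto\ii[X,Y]$. It is also stable under conjugation by $\Gamma$ and under strong limits of bounded sequences. Thus $\mathfrak h=\mathfrak g+\ii\mathfrak g$ is a norm closed complex Lie algebra.

It suffices to show that $\mathfrak h$ contains every parity preserving Hilbert--Schmidt operator. Indeed, $\mathfrak g$ then contains every bounded self-adjoint parity preserving $X$, as a limit of finite rank compressions, and every element of $\Upar(L^2(\R))$ equals $e^{\ii X}$ for such an $X$.

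\subsection{Multiplication operators}

We show that $\mathfrak h$ contains all bounded even functions. Let $\mathcal F$ be the vector space of even measurable real functions $f$ such that $e^{\ii tf}\in\Gamma$ for all $t$. It is closed under almost everywhere convergence.

Let $f\in\mathcal F$ be smooth on $\R\setminus\{0\}$. On $C_c^\infty(\R\setminus\{0\})$, which is a core of the multiplication by $f'$, we have $e^{-\ii\kappa f}(p/\kappa)e^{\ii\kappa f}=p/\kappa+f'$. By (F1), for $a=1,2$,
$$
e^{-\ii\kappa f}e^{\ii t|p/\kappa|^a}e^{\ii\kappa f}\longrightarrow e^{\ii t|f'|^a}\qquad(\kappa\to+\infty).
$$

Assume $\sigma=1$. Then $|f'|\in\mathcal F$. Taking $f=x^2/2$ gives $|x|\in\mathcal F$. Taking $f=x^2/2-b|x|$ then gives $\big||x|-b\big|\in\mathcal F$ for every real $b$. These functions span the continuous piecewise affine functions of $|x|$.

Assume $\sigma\ne1$. Then $(f')^2\in\mathcal F$ and, by polarization, $f'g'\in\mathcal F$ for any two such functions $f,g$. Let $\nu_m=2+m(\sigma-2)$ and $f_m=|x|^{\nu_m}$, so that
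$$
f_1\in\mathcal F,\qquad f_m'f_l'=\nu_m\nu_lf_{m+l}.
$$
We have $\nu_1\nu_2\neq0$, and at most one $\nu_m$ vanishes. By induction, $f_{m+1}\in\mathcal F$ for all $m\ge1$: use the pair $(f_m,f_1)$ if $\nu_m\ne0$, and the pair $(f_{m-1},f_2)$ otherwise. Hence $|x|^\sigma q(|x|^{\sigma-2})\in\mathcal F$ for every real polynomial $q$. Since $\sigma\neq2$, these functions approximate any even continuous real function uniformly on compact subsets of $\R\setminus\{0\}$.

In both cases $\mathcal F$ contains the even continuous real functions, hence all even measurable real functions.

\subsection{Integral operators}

Let $E,F$ be disjoint compact intervals of $(0,+\infty)$, and let $\chi_E,\chi_F$ be the indicator functions of $\{|x|\in E\}$ and $\{|x|\in F\}$. For $X\in\mathfrak h$, the operators
$$
X'=-[\chi_E,[\chi_F,X]]=\chi_EX\chi_F+\chi_FX\chi_E,\qquad [\chi_E,X']=\chi_EX\chi_F-\chi_FX\chi_E
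$$
belong to $\mathfrak h$, and so does $\chi_EX\chi_F$. If $a$ and $b$ are bounded even functions with $a=a\chi_E$ and $b=b\chi_F$, then
\begin{equation}\label{EQ_block}
aXb=[[a,\chi_EX\chi_F],b]\in\mathfrak h .
\end{equation}

We apply this to a well chosen $X$. If $\sigma\ne1$, let $h(x)=(1+x^2)^{-1}$. By (F1),
$$
e^{\ii tp^2}h\Big(\frac x{2t}\Big)e^{-\ii tp^2}=h\Big(p+\frac x{2t}\Big)\longrightarrow h(p)\qquad(t\to+\infty).
$$
Thus $X=h(p)$ belongs to $\mathfrak g$. Its kernel is $\frac12e^{-|x-y|}$.

If $\sigma=1$, let $h\in C_c^\infty(\R)$ be real and even, with $h=0$ on $E$ and $h=1$ on $F$. The operator $X=\ii[|p|,h]$ is bounded, because its kernel in Fourier variables is $O(|\xi-\eta||\hat h(\xi-\eta)|)$. It is the limit, as $t\to0$, of the bounded family $(e^{\ii t|p|}he^{-\ii t|p|}-h)/t$, so $X\in\mathfrak g$. For $|x|\in E$ and $|y|\in F$, its kernel is $-\ii/(\pi(x-y)^2)$.

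By (\ref{EQ_block}), $\mathfrak h$ contains the operator with kernel $a(x)z(x-y)b(y)$, where $z(x)=e^{-|x|}$ in the first case and $z(x)=x^{-2}$ in the second.

\subsection{Separation of the two parities}

Identify both the even and the odd functions with $L^2(0,+\infty)$. A parity preserving Hilbert--Schmidt operator is then a pair of kernels in $L^2((0,+\infty)^2)$. The operator just obtained is the pair $(az_+b,az_-b)$, where $z_\pm(x,y)=z(x-y)\pm z(x+y)$. The ratio $r=z_-/z_+$ is
$$
r(x,y)=\tanh(\min(x,y))\qquad\mbox{or}\qquad r(x,y)=\frac{2xy}{x^2+y^2}.
$$
In both cases $0<r\le1$, and $r(x,y)\to0$ as $y\to0$. The function $z_+$ is continuous and positive off the diagonal. Hence the kernels $az_+b$ span a dense subspace of $L^2((0,+\infty)^2)$ as $E,F,a,b$ vary, and
$$
K(m):=(m,rm)\in\mathfrak h\quad\mbox{for every }m\in L^2((0,+\infty)^2).
$$
Take $a,b$ as above and $d=\varepsilon^{-1/2}\mathbf 1_{(0,\varepsilon)}$. Since $a$ and $b$ have disjoint supports, $K(d\otimes b)K(a\otimes d)=0$. Therefore
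$$
[K(a\otimes d),K(d\otimes b)]=\Big(a(x)b(y),\ \frac{a(x)b(y)}\varepsilon\int_0^\varepsilon r(x,v)r(v,y)\,\mathrm dv\Big).
$$
As $\varepsilon\to0$, this tends to $(a\otimes b,0)$ in Hilbert--Schmidt norm. So $\mathfrak h$ contains $(m,0)$ for every $m$, and then $(0,rm)$. Since $r>0$, the kernels $rm$ are dense, and $\mathfrak h$ contains every pair of kernels. This proves Proposition \ref{PRO_line}.

\section{THE THRESHOLD FOR APPROXIMATE CONTROLLABILITY IN TIME ZERO}\label{SEC_main}

\subsection{The model}\label{SEC_model}

\begin{assumption}\label{ASS}
We have $\lambda_0\ge0$ and $\lambda_k>0$ for $k\ge1$. The local growth exponent
$$
s_k=k\,\frac{\lambda_{k+1}-\lambda_k}{\lambda_k},\qquad k\ge1,
$$
is bounded, and monotone for $k$ large enough.
\end{assumption}

Since $\frac{\lambda_{k+1}}{k+1}=\frac{k+s_k}{k+1}\cdot\frac{\lambda_k}k$, the sequence $\lambda_k/k$ is eventually monotone as well. We set
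$$
s=\lim_{k\to\infty}s_k\in\R,\qquad c=\lim_{k\to\infty}\frac{\lambda_k}k\in[0,+\infty],
$$
and use the conventions $1/\infty=0$ and $1/0=+\infty$.

\begin{thm}\label{TH_main}
Let Assumption \ref{ASS} hold.
\begin{enumerate}
\item Let $c>0$ and $T>2\pi/c$. For every $X\in\Upar(H)$, every $\psi_1,\dots,\psi_N\in H$ and every $\varepsilon>0$, there is a piecewise constant $u:[0,T]\to\R$ such that
$$
\|\Upsilon^u_T\psi_l-X\psi_l\|<\varepsilon,\qquad l=1,\dots,N.
$$
In particular, if $c=+\infty$, this holds for every $T>0$, and $\rho=T_*=0$.
\item If $c<+\infty$, then $\gamma=\sup_{k\ge1}|\lambda_{k+1}-\lambda_k|$ is finite and $T_*\ge\rho\ge1/\gamma>0$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{COR}
Let $\Lambda=|\Delta|^\alpha$, $\alpha\in\R$. If $\alpha>1/2$, the propagators $\Upsilon^u_T$ are strongly dense in $\Upar(H)$ for every $T>0$, and $\rho=0$. If $\alpha\le1/2$, then $\rho\ge1$. If $\alpha=1/2$, then
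$$
\pi/2\le\rho\le2\pi,\qquad\pi\le T_*\le2\pi.
$$
\end{corollary}

\begin{remark}
The theorem covers growth slower than every power $k^{1+\eta}$, $\eta>0$. For $\lambda_k=kh_k$ with $h_k=1+\frac12+\dots+\frac1k$, we have $s_k=1+1/h_k$ and $\lambda_k\sim k\log k$, so $T_*=0$.
\end{remark}

\subsection{Lower bounds}\label{SEC_lower}

\begin{proposition}\label{PRO_lower}
If $\gamma<+\infty$, then $\rho\ge1/\gamma$. If $\lambda_k=k$ for all $k\ge1$, then $\rho\ge\pi/2$ and $T_*\ge\pi$.
\end{proposition}
\begin{proof}
Let $f$ be a bounded even real function such that the matrix of $[\Lambda,f]$ in the basis $(\phi_k)$ of $H_o$ has norm at most $b$. Then $f$ preserves the domain of $\Lambda$ in $H_o$, and it commutes with $\cos\theta$. Differentiating along solutions and using density, we get for every odd unit vector $\psi$
\begin{equation}\label{EQ_speed}
|\langle\Upsilon^u_t\psi,f\Upsilon^u_t\psi\rangle-\langle\psi,f\psi\rangle|\le bt .
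\end{equation}
For $f=\cos\theta$, the matrix has two nonzero diagonals, with entries $\pm(\lambda_{k+1}-\lambda_k)/2$, so we may take $b=\gamma$. The mean of $f$ is $0$ in the state $\phi_1$, and its supremum over odd unit vectors is $1$. Hence $\rho\ge1/\gamma$.

Let now $\lambda_k=k$ and $f=|\theta|$. The entry $(k,l)$ of $[\Lambda,f]$ vanishes if $k-l$ is even, and otherwise equals
$$
-\frac2{\pi(k-l)}\cdot\frac{4kl}{(k+l)^2}.
$$
The first factor, extended by zero for even $k-l$, is the Toeplitz matrix $A$ with symbol $-\ii\sgn\theta$, so $\|A\|\le1$. The second is $\langle v_k,v_l\rangle$, where $v_k(t)=2k\sqrt t\,e^{-kt}$ is a unit vector of $L^2(0,+\infty)$. The product is thus the compression of $A\otimes I$ to the orthonormal family $(\phi_k\otimes v_k)$, and (\ref{EQ_speed}) holds with $b=1$. The mean of $|\theta|$ is $\pi/2$ in the state $\phi_1$, and takes every value in $(0,\pi)$ on odd unit vectors. Both bounds follow.
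\end{proof}

\subsection{Some spectral estimates}\label{SEC_spec}

In Sections \ref{SEC_spec} to \ref{SEC_blow}, Assumption \ref{ASS} holds and $c>0$. The letter $C$ and the constants in $O(\cdot)$ depend only on the sequence $(\lambda_k)$. The letter $L$ denotes a positive integer.

From $\lambda_{k+1}/\lambda_k=1+s_k/k$ we get
\begin{equation}\label{EQ_log}
\log\frac{\lambda_m}{\lambda_k}=\sum_{l=k}^{m-1}\frac{s_l}l+O\Big(\frac1k\Big),\qquad1\le k\le m .
\end{equation}
In particular $\log\lambda_k/\log k\to s$. Hence $s\ge1$, and $s=1$ if $c<+\infty$. It also follows that
\begin{equation}\label{EQ_lim}
\frac{\lambda_k}{\lambda_L}\to|\xi|^s,\qquad\frac{L(\lambda_{k+1}-\lambda_k)}{s\lambda_L}\to\sgn(\xi)|\xi|^{s-1}\qquad\mbox{as }L\to\infty,\ \frac kL\to\xi\ne0 .
\end{equation}
The sequence $\lambda_k/k$ is eventually nondecreasing or has a finite positive limit. Therefore
\begin{equation}\label{EQ_incr}
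\frac{\lambda_k}k\le C\frac{\lambda_m}m\quad(1\le k\le m),\qquad\mbox{and in particular}\quad m\le C\lambda_m .
\end{equation}
Let $w_k=1+\lambda_k/\lambda_L$. Treating $|k|\le L$ and $|k|\ge L$ separately in (\ref{EQ_incr}), we obtain the first two of the inequalities
\begin{equation}\label{EQ_w}
|k|\le CLw_k,\qquad\frac{\lambda_k}{|k|\lambda_L}\le\frac CLw_k\quad(k\neq0),\qquad|w_{k+1}-w_k|\le\frac CL\min(w_k,w_{k+1}).
\end{equation}
For $k\ge1$, the third follows from the second, since $s_k$ and $\lambda_k/\lambda_{k+1}$ are bounded. For $k=0$ it follows from $L\le C\lambda_L$, and for $k<0$ from symmetry.

\begin{proposition}\label{PRO_kick}
Let $F_L:\mathbf Z\to\mathbf C$ satisfy $|F_L|\le1$, and let $F$ be continuous on $\R\setminus\{0\}$. Assume that $F_L(k)\to F(\xi)$ whenever $L\to\infty$ and $k/L\to\xi\ne0$. Then
$$
e^{-\ii L\cos\theta}F_L(D)e^{\ii L\cos\theta}\longrightarrow F(-\sin\theta).
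$$
\end{proposition}
\begin{proof}
We have $e^{-\ii L\cos\theta}(D/L)e^{\ii L\cos\theta}=D/L-\sin\theta$. By (F1), the claim holds if $F_L(k)=F(k/L)$ with $F$ bounded and continuous on $\R$. In general, let $\chi\in C_c(\R\setminus\{0\})$ with $0\le\chi\le1$. Then $F_L(D)\chi(D/L)-(F\chi)(D/L)$ tends to $0$ in norm, and
$$
\|(1-\chi)(D/L)e^{\ii L\cos\theta}\psi\|\longrightarrow\|(1-\chi)(-\sin\theta)\psi\| .
$$
For a given $\psi$, this limit is arbitrarily small for a suitable $\chi$.
\end{proof}

\subsection{Gathering the mass}\label{SEC_gather}

\begin{proposition}\label{PRO_gather}
Let $\psi_1,\dots,\psi_N$ be unit vectors, $\delta>0$ and $T>\pi/c$. There are $t<T$ and $U\in\mathcal P_t$ such that $\langle U\psi_l,VU\psi_l\rangle<\delta$ for all $l$.
\end{proposition}
\begin{proof}
Say that a unit vector $\psi$ is \emph{$b$-localized} if $\int_{|\theta|<b}|\psi|^2>1-\delta/4$. Choose $b_0\in(1,\pi)$ such that all the $\psi_l$ are $b_0$-localized, and $\tau\in(0,1/2)$ such that $4\tau^2<\delta$. In a $2\tau$-localized state, the mean of $V$ is at most $2\tau^2+\delta/2<\delta$.

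Let $t_L=\tau L/(s\lambda_L)$ and $W_L=e^{-\ii t_L\Lambda}e^{\ii L\cos\theta}\in\mathcal P_{t_L}$. We have
$$
e^{\ii t_L\Lambda}e^{\ii\theta}e^{-\ii t_L\Lambda}=e^{\ii\theta}F_L(D),\qquad F_L(k)=e^{\ii t_L(\lambda_{k+1}-\lambda_k)} .
$$
By (\ref{EQ_lim}) and Proposition \ref{PRO_kick}, $W_L^*e^{\ii\theta}W_L\to e^{\ii\Phi(\theta)}$, where
$$
\Phi(\theta)=\theta-\tau\sgn(\theta)|\sin\theta|^{s-1}.
$$
Taking powers and uniform limits, we get $W_L^*gW_L\to g\circ\Phi$ for every continuous $g$ on $\Omega$.

Let $d=\tau\min_{\theta\in[\tau,b_0]}(\sin\theta)^{s-1}\in(0,\tau]$. We have $|\Phi|\le\tau$ for $|\theta|\le\tau$, and $|\Phi(\theta)|\le|\theta|-d$ for $\tau\le|\theta|\le b_0$. Suppose that $\psi$ is $b$-localized with $2\tau<b\le b_0$. Then it is $b'$-localized for some $b'\in(2\tau,b)$, and $|\Phi|\le b'-d$ on $[-b',b']$. Choosing $0\le g\le1$ equal to $1$ on $[-b'+d,b'-d]$ and supported in $(-b+d,b-d)$, we see that $W_L\psi$ is $(b-d)$-localized for all large $L$.

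We repeat this step $m$ times on the $N$ vectors, where $m$ is the first integer with $b_0-md\le2\tau$. Note that $md<b_0<\pi$. Since $t_L\to\tau/(sc)$, the total time can be made arbitrarily close to $m\tau/(sc)$. This number is $0$ if $c=+\infty$. Otherwise $s=1$ and $d=\tau$, so it is less than $\pi/c$.
\end{proof}

\subsection{Compression in bounded time}\label{SEC_compress}

Proposition \ref{PRO_gather} gives no bound on the frequencies. We now reduce the width of the states to order $j^{-3}$ while keeping their frequencies of order $nj^3$, with $n$ fixed and $j\to\infty$. For integers $n,j\ge1$, set
$$
L_j=nj^3,\qquad P_j=\frac\Lambda{\lambda_{L_j}},\qquad Q_j=j^6V,\qquad G_j=1+P_j+Q_j,\qquad R_j=G_j^{-1}.
$$
Each $G_j$ is self-adjoint on the domain of $\Lambda$, and $0\le R_j\le1$. Our aim is to keep the mean of $R_j$ close to $1$.

The variation of the exponent is measured by
$$
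\beta_L=\frac1L+\sum_{m\ge1}|s_{m+1}-s_m|\,\omega\Big(\frac mL\Big),\qquad\omega(y)=\min(y,1/y).
$$
We have $\sum_m|s_{m+1}-s_m|<+\infty$, and $\sum_{j\ge1}j^{-1}\omega(y/j^3)\le C\min(1,y)$ for $y>0$. Taking $y=m/n$ and using dominated convergence gives
\begin{equation}\label{EQ_beta}
\lim_{n\to\infty}\sum_{j\ge1}\frac{\beta_{nj^3}}j=0 .
\end{equation}

We use the virial operator $Z=\sin\theta\,\partial_\theta+\frac12\cos\theta$. It is skew-symmetric on $H^1(\Omega)$, which contains the domain of $\Lambda$ by (\ref{EQ_incr}).

\begin{proposition}\label{PRO_virial}
There is $n_0$ with the following property. Let $n\ge n_0$, $j\ge1$, and $\varphi=R_j\psi$ with $\|\psi\|=1$. Then
\begin{align}
|\langle\varphi,Z\varphi\rangle|&\le Cn,\label{EQ_Z}\\
\langle\varphi,(G_{j+1}-G_j)\varphi\rangle&\le-\frac6j\Re\langle G_j\varphi,Z\varphi\rangle+C\Big(\frac{\beta_{L_j}}j+\frac1{j^2}\Big).\label{EQ_step}
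\end{align}
\end{proposition}
\begin{proof}
We drop the index $j$ from $L,P,Q,G$ and write $\varphi=\sum a_ke_k$. The computations in Fourier series are made for trigonometric polynomials, and the resulting inequalities extend to the domain of $\Lambda$ by density. Note that $\|G\varphi\|=1$ and $\langle\varphi,G\varphi\rangle\le1$.

\emph{Step 1: separate bounds on $P$ and $Q$.} Since $(1+P)e_k=w_ke_k$ and $Ve_k=e_k-\frac12(e_{k+1}+e_{k-1})$,
$$
\Re\langle(1+P)\varphi,V\varphi\rangle=\|V^{1/2}(1+P)^{1/2}\varphi\|^2-\frac12\sum_k(\sqrt{w_{k+1}}-\sqrt{w_k})^2\,\Re(\bar a_ka_{k+1}).
$$
By (\ref{EQ_w}), this is at least $-CL^{-2}\|(1+P)\varphi\|^2$. As $j^6L^{-2}=n^{-2}$, we obtain
$$
\|G\varphi\|^2\ge(1-Cn^{-2})\|(1+P)\varphi\|^2+\|Q\varphi\|^2.
$$
So for $n_0$ large enough,
\begin{equation}\label{EQ_sep}
\|(1+P)\varphi\|^2+\|Q\varphi\|^2\le2 .
\end{equation}
By (\ref{EQ_w}), $\|D\varphi\|\le CL$. Moreover $\|\sin\theta\,\varphi\|^2\le2\langle\varphi,V\varphi\rangle\le2j^{-6}$. The number $\langle\varphi,Z\varphi\rangle$ is purely imaginary, so its modulus is at most $\|\sin\theta\,\varphi\|\,\|D\varphi\|$. This proves (\ref{EQ_Z}).

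\emph{Step 2: the virial inequality.} We have $2\Re(\bar\varphi Z\varphi)=\partial_\theta(\sin\theta\,|\varphi|^2)$ and $\sin^2\theta=2V-V^2$. An integration by parts gives
\begin{equation}\label{EQ_QZ}
2\Re\langle Q\varphi,Z\varphi\rangle=-2\langle\varphi,Q\varphi\rangle+j^{-6}\|Q\varphi\|^2 .
\end{equation}
Next, $Ze_k=\frac{2k+1}4e_{k+1}-\frac{2k-1}4e_{k-1}$. Let $b_k=(k+\frac12)(\lambda_{k+1}-\lambda_k)$ and $\mu_k=\frac12(|b_k|+|b_{k-1}|)$. Then
\begin{equation}\label{EQ_PZ}
2\Re\langle\Lambda\varphi,Z\varphi\rangle=\sum_kb_k\Re(\bar a_ka_{k+1})\le\sum_k\mu_k|a_k|^2 .
\end{equation}
We claim that
\begin{equation}\label{EQ_mu}
\frac{\mu_k-s_L\lambda_k}{\lambda_L}\le C\beta_Lw_k^2,\qquad k\in\mathbf Z .
\end{equation}
Both sides are even in $k$, and for $k=0,1$ the left side is $O(1/L)$. Let $k\ge2$. Since $s_k>0$ except for finitely many $k$,
$$
\mu_k=\Big(\frac{s_{k-1}+s_k}2+O\Big(\frac1k\Big)\Big)\lambda_k .
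$$
By (\ref{EQ_w}), the remainder contributes $O(w_k/L)$ to (\ref{EQ_mu}). By (\ref{EQ_incr}),
$$
\frac{\lambda_k}{\lambda_L}\le\omega\Big(\frac{\lambda_k}{\lambda_L}\Big)w_k^2\le C\omega\Big(\frac kL\Big)w_k^2 .
$$
If $l\in\{k-1,k\}$, every $m$ between $l$ and $L$ satisfies $\omega(m/L)\ge\omega(l/L)\ge\frac12\omega(k/L)$. Hence $\omega(k/L)|s_l-s_L|\le2\beta_L$, which proves (\ref{EQ_mu}).

Combining (\ref{EQ_sep})--(\ref{EQ_mu}) and $\Re\langle\varphi,Z\varphi\rangle=0$, we get
\begin{equation}\label{EQ_virial}
2\Re\langle G\varphi,Z\varphi\rangle\le\langle\varphi,(s_LP-2Q)\varphi\rangle+C(\beta_L+j^{-6}).
\end{equation}

\emph{Step 3: change of scale.} For $L\le l\le L_{j+1}\le8L$ we have $|s_l-s_L|\le8\beta_L$. Also $\sum_{L\le l<L_{j+1}}1/l=3/j+O(j^{-2})$. By (\ref{EQ_log}),
$$
P_{j+1}-P_j=\Big(-\frac{3s_L}j+O\Big(\frac{\beta_L}j+\frac1{j^2}\Big)\Big)P,\qquad\mbox{while}\qquad Q_{j+1}-Q_j=\Big(\frac6j+O\Big(\frac1{j^2}\Big)\Big)Q .
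$$
Since $\langle\varphi,P\varphi\rangle$ and $\langle\varphi,Q\varphi\rangle$ lie in $[0,1]$,
$$
\langle\varphi,(G_{j+1}-G_j)\varphi\rangle=-\frac3j\langle\varphi,(s_LP-2Q)\varphi\rangle+O\Big(\frac{\beta_L}j+\frac1{j^2}\Big).
$$
Now (\ref{EQ_step}) follows from (\ref{EQ_virial}).
\end{proof}

\begin{proposition}\label{PRO_compress}
Let $\psi_1,\dots,\psi_N$ be unit vectors, $\delta>0$ and $T>\pi/c$. There are integers $n,J$ and operators $U_j\in\mathcal P_T$, $j\ge J$, such that
$$
\langle U_j\psi_l,(1-R_j)U_j\psi_l\rangle\le\delta\qquad\mbox{for all }j\ge J\mbox{ and all }l .
$$
\end{proposition}
\begin{proof}
For a unitary operator $U$, let $\mathcal E_j(U)=\sum_l\langle U\psi_l,(1-R_j)U\psi_l\rangle$. This quantity is unchanged if $U$ is multiplied on the left by $e^{-\ii tG_j}$ or by a scalar of modulus one. Up to such a scalar, $e^{-\ii tG_j}$ is the propagator of the constant control $u=-j^6\lambda_{L_j}$ during the time $t/\lambda_{L_j}$.

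We first describe one step. Let $n\ge n_0$. For $\psi\in H$ and $\varphi=R_j\psi$,
\begin{equation}\label{EQ_convex}
\langle\psi,R_{j+1}\psi\rangle\ge2\Re\langle\psi,\varphi\rangle-\langle\varphi,G_{j+1}\varphi\rangle=\langle\psi,R_j\psi\rangle-\langle\varphi,(G_{j+1}-G_j)\varphi\rangle .
\end{equation}
Given $U$, put $\varphi_l(t)=R_je^{-\ii tG_j}U\psi_l$. This curve is $C^1$ in $H$ and continuous in $H^1(\Omega)$. Since $Z$ is skew-symmetric,
$$
\frac{\mathrm d}{\mathrm dt}\langle\varphi_l,Z\varphi_l\rangle=2\ii\,\Re\langle G_j\varphi_l,Z\varphi_l\rangle .
$$
By (\ref{EQ_Z}), the average of $\Re\langle G_j\varphi_l,Z\varphi_l\rangle$ over $t\in[0,nj]$ is $O(1/j)$. Insert (\ref{EQ_step}) in (\ref{EQ_convex}), sum over $l$, and average in $t$. We find some $t\in[0,nj]$ such that
\begin{equation}\label{EQ_onestep}
\mathcal E_{j+1}(e^{-\ii tG_j}U)\le\mathcal E_j(U)+C_1N\Big(\frac{\beta_{nj^3}}j+\frac1{j^2}\Big).
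\end{equation}
By (\ref{EQ_incr}), this step lasts at most $nj/\lambda_{nj^3}\le C_1j^{-2}$. The constant $C_1$ does not depend on $n$, $j$ or $U$.

Fix $T'\in(\pi/c,T)$ and choose the parameters in the following order.
\begin{enumerate}
\item Choose $J$ such that $C_1\sum_{j\ge J}j^{-2}<\min\big(T-T',\delta/(3N)\big)$.
\item By Proposition \ref{PRO_gather}, choose $W_J\in\mathcal P_{t}$, with $t<T'$, such that $\sum_l\langle W_J\psi_l,Q_JW_J\psi_l\rangle<\delta/3$. The operator $Q_J$ does not depend on $n$.
\item As $n\to\infty$, (F1) gives $1-R_J\to1-(1+Q_J)^{-1}$, and this limit is at most $Q_J$. Using also (\ref{EQ_beta}), choose $n\ge n_0$ such that $\mathcal E_J(W_J)<\delta/3$ and $C_1N\sum_j\beta_{nj^3}/j<\delta/3$.
\end{enumerate}
Iterating (\ref{EQ_onestep}) from $W_J$ gives, for every $j\ge J$, an operator $W_j\in\mathcal P_{t_j}$ with $t_j<T$ and $\mathcal E_j(W_j)<\delta$. To obtain $U_j$, apply the control $-j^6\lambda_{L_j}$ during the remaining time $T-t_j$. This leaves $\mathcal E_j$ unchanged.
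\end{proof}

\subsection{Control inside the well}\label{SEC_blow}

For an integer $M\ge1$, define an isometry $S_M:H\to L^2(\R)$ by
$$
S_Me_k=\sqrt M\,\mathbf 1_{[(k-1/2)/M,\,(k+1/2)/M)} .
$$
The variable $x$ is thus a rescaled frequency. The map $S_M$ preserves parity, $S_MS_M^*\to I$ as $M\to\infty$, and $S_Me^{\pm\ii\theta}=e^{\mp\ii p/M}S_M$. In particular $S_MV=(1-\cos(p/M))S_M$.

\begin{proposition}\label{PRO_compact}
Fix $n$, and let $(f_j)$ be a sequence of unit vectors of $H$. Then $(S_{j^3}R_jf_j)_j$ is relatively compact in $L^2(\R)$.
\end{proposition}
\begin{proof}
Let $M=j^3$, $\varphi=R_jf_j$ and $F_j=S_M\varphi$. From $\langle\varphi,G_j\varphi\rangle\le1$ we get $\|F_j\|\le1$ and, by (\ref{EQ_incr}), $\int_{|x|>A}|F_j|^2\le Cn/A$ for $A\ge2n$. We also get
$$
\|F_j(\cdot-1/M)-F_j\|^2=2\langle\varphi,V\varphi\rangle\le2M^{-2}.
$$
Since $F_j$ is a step function with mesh $1/M$, it follows that $\|F_j(\cdot-h)-F_j\|\le\sqrt2(|h|+j^{-3})$ for all $h$. Hence $\sup_j\|F_j(\cdot-h)-F_j\|\to0$ as $h\to0$, and the Kolmogorov--Riesz theorem applies.
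\end{proof}

\begin{proposition}\label{PRO_blow}
For every $Y\in\Upar(L^2(\R))$, there are $t_M\to0$ and $Y_M\in\mathcal P_{t_M}$ such that $S_MY_MS_M^*\to Y$ as $M\to\infty$.
\end{proposition}
\begin{proof}
Let $\mathcal B$ be the set of unitary operators $Y$ with this property. It is a semigroup because $S_M^*S_M=I$, and it is closed by a diagonal argument.

Let $t\ge0$. The choice $Y_M=e^{-\ii t\Lambda/\lambda_M}$ and (\ref{EQ_lim}) show that $e^{-\ii t|x|^s}\in\mathcal B$. Next, take $\kappa_M\in2\pi\mathbf Z$ with $|\kappa_M-2tM^2|\le2\pi$. Then $e^{-\ii\kappa_MV}=e^{\ii\kappa_M\cos\theta}\in\mathcal P_0$, and $\kappa_M(1-\cos(\xi/M))\to t\xi^2$ for every real $\xi$. Hence $e^{-\ii tp^2}\in\mathcal B$. By Proposition \ref{PRO_inverse}, $\mathcal B$ contains $e^{\ii t|x|^s}$ and $e^{\ii tp^2}$ for all real $t$. If $s\ne2$, Proposition \ref{PRO_line} with $\sigma=s$ ends the proof.

If $s=2$, the limit system is quadratic and one more generator is needed. For $a\ge0$, Proposition \ref{PRO_kick} gives
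$$
e^{-\ii a\sin^2\theta}=\lim_{L\to\infty}e^{-\ii L\cos\theta}e^{-\ii a\Lambda/\lambda_L}e^{\ii L\cos\theta}\in\mathcal P_0 .
$$
Since $V^2=2V-\sin^2\theta$, we have $e^{\ii aV^2}\in\mathcal P_0$ when $a$ is a nonnegative multiple of $2\pi$. Choosing such an $a$ within $2\pi$ of $4tM^4$ shows that $e^{\ii tp^4}\in\mathcal B$ for $t\ge0$. By (F2), $\mathcal B$ contains $e^{\mp\ii\pi(p^2+x^2)/4}$, which are the Fourier transform and its inverse up to scalars. So $e^{\ii tx^4}\in\mathcal B$ for $t\ge0$, and then for all $t$ by Proposition \ref{PRO_inverse}. We conclude by Proposition \ref{PRO_line} with $\sigma=4$.
\end{proof}

\subsection{Proof of Theorem \ref{TH_main}}\label{SEC_proof}

\begin{proof}
If $c<+\infty$, the gaps $\lambda_{k+1}-\lambda_k=s_k\lambda_k/k$ are bounded, and the second item follows from Proposition \ref{PRO_lower}.

For the first item, fix $T'$ with $\pi/c<T'<T/2$. We begin by proving that $\mathcal P_{2T'}=\Upar(H)$. Let $X\in\Upar(H)$ and $\delta>0$, and let $\psi_1,\dots,\psi_N$ be orthonormal vectors, each of them even or odd. Apply Proposition \ref{PRO_compress}, with $\delta^2$ and $T'$, to the $2N$ vectors $\psi_l$ and $\chi_l=\overline{X\psi_l}$. Set
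$$
f^j_l=U_j\psi_l,\qquad g^j_l=\overline{U_j\chi_l},\qquad\mbox{so that}\quad U_j^\top g^j_l=X\psi_l .
$$
The families $(f^j_l)_l$ and $(g^j_l)_l$ are orthonormal, and $f^j_l$ and $g^j_l$ have the parity of $\psi_l$. Since $(1-R_j)^2\le1-R_j$ and $R_j$ commutes with complex conjugation,
$$
\|f^j_l-R_jf^j_l\|\le\delta,\qquad\|g^j_l-R_jg^j_l\|\le\delta .
$$
By Proposition \ref{PRO_compact}, there is an infinite set $\mathcal J$ of indices, with smallest element $j_0$, such that for all $j\in\mathcal J$ and all $l$,
$$
\|S_{j^3}f^j_l-S_{j_0^3}f^{j_0}_l\|\le3\delta,\qquad\|S_{j^3}g^j_l-S_{j_0^3}g^{j_0}_l\|\le3\delta .
$$
Choose $Y\in\Upar(L^2(\R))$ that maps $S_{j_0^3}f^{j_0}_l$ to $S_{j_0^3}g^{j_0}_l$ for every $l$, and let $Y_M\in\mathcal P_{t_M}$ be given by Proposition \ref{PRO_blow}. For $j\in\mathcal J$ large enough and $M=j^3$,
$$
\|U_j^\top Y_MU_j\psi_l-X\psi_l\|=\|Y_Mf^j_l-g^j_l\|=\|(S_MY_MS_M^*)S_Mf^j_l-S_Mg^j_l\|\le7\delta .
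$$
By Proposition \ref{PRO_basic}, $U_j^\top Y_MU_j\in\mathcal P_{2T'+t_M}$, where $t_M\to0$. Since $\delta$ and $N$ are arbitrary, and $H$ has a Hilbert basis of even and odd functions, $X\in\mathcal P_{2T'}$.

Now apply this conclusion to $e^{\ii(T-2T')\Lambda}X$. It is a limit of propagators $\Upsilon^{u_m}_{\tau_m}$ with $\tau_m\to2T'<T$. Extending $u_m$ by zero up to time $T$, we get $\Upsilon^{u_m}_T=e^{-\ii(T-\tau_m)\Lambda}\Upsilon^{u_m}_{\tau_m}\to X$.
\end{proof}

We turn to Corollary \ref{COR}. For $\lambda_k=k^{2\alpha}$, the number $s_k=k((1+1/k)^{2\alpha}-1)$ is a difference quotient of a convex or concave function. It is therefore monotone in $k$, with limit $2\alpha$, and Assumption \ref{ASS} holds. We have $c=+\infty$ if $\alpha>1/2$, $c=1$ if $\alpha=1/2$, and $\gamma\le1$ if $\alpha\le1/2$. The corollary follows from Theorem \ref{TH_main} and Proposition \ref{PRO_lower}.

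\begin{remark}
If $c=+\infty$, the first item of Theorem \ref{TH_main} remains true when a bounded self-adjoint parity preserving operator $B$, such as an even bounded potential, is added to $\Lambda$. By Duhamel's formula, the propagators at time $t$ change by at most $t\|B\|$ in norm, so $\mathcal P_0=\Upar(H)$ is unchanged. One then extends the controls by zero as above.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

Under Assumption \ref{ASS}, system (\ref{EQ_main}) obeys a dichotomy. Either the gaps $\lambda_{k+1}-\lambda_k$ are bounded and impose a speed limit, or every unitary operator compatible with parity can be approximated in arbitrarily small time. For the drift $|\Delta|^\alpha$, the second case occurs exactly when $\alpha>1/2$. It includes the planar rotor driven by one linearly polarized field.

\subsection{Future Works}

The proof uses compactness and recurrence, and gives no bound on the size of the controls. We have not determined the exact values of $\rho$ and $T_*$ for $\alpha=1/2$, nor whether they are finite for $0<\alpha<1/2$. It would also be interesting to know whether $\lambda_k/k\to+\infty$ is sufficient for every increasing convex sequence of eigenvalues.

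\end{document}
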